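# Which Uncertainty Sets Come from Law-Invariant Risk Measures on Finite Samples?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Brown (2009) showed that every convex uncertainty set inside the convex hull of a sample is induced by a coherent risk measure. We ask whether the measure can also be made law invariant, when the finite sample may be chosen to suit the set. For convex bodies in the plane, it always can. It also can for every smooth convex body in $\mathbb R^n$, using at most $66^n n+1$ distinct sample points with repetitions, and an exponential number is sometimes necessary. For each $n\ge3$, however, a double circular cone is not induced by any law-invariant coherent risk measure on any finite sample. For $n\ge6$ we give two quantitative forms of this obstruction. Some polytopes need nearly as many distinct sample points as they have vertices, and the worst-case approximation error with $N$ samples is $N^{-\Theta(1/n)}$, up to factors depending on $n$.

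*Subject classifications:* robust optimization; uncertainty sets; coherent risk measures; law invariance.

## 1. Introduction

A robust linear constraint requires $a\cdot x\ge b$ for every $a$ in an uncertainty set. Bertsimas and Brown (2009) proposed deriving this set from a finite sample of $a$ and a coherent risk measure in the sense of Artzner et al. (1999). Their Theorem 3.1 includes a converse: every closed convex subset of the convex hull of the sample arises in this way.

The measure supplied by that converse may treat equally likely scenarios differently. Bertsimas and Brown themselves argue (§4.1) that a measure must be *law invariant* if it is to be estimated consistently from data. They go on to study the comonotonic law-invariant measures, called distortion risk measures. These induce special polytopes, the *permutohulls*, which serve as inner approximations to other sets.

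In this paper we determine how much of the converse survives when law invariance is the only added requirement. We allow the sample to be tailored to the set, so our negative results hold for all data. Our results are as follows.

1. Every smooth convex body in $\mathbb R^n$ is induced exactly by a law-invariant coherent risk measure on a sample with at most $66^n n+1$ distinct points. The same sample serves all nearby bodies (Theorem 3.1). Some smooth bodies need $2^{(n-1)/2}$ distinct points (Theorem 4.2).

2. The converse holds for *all* convex bodies in $\mathbb R^n$ if and only if $n\le2$ (Theorems 3.2 and 4.1). For $n\ge3$ it fails for $\{(y,t):\|y\|_2+|t|\le1\}$.

3. For $n\ge6$ there are polytopes with arbitrarily many vertices for which the list of vertices is a smallest possible sample, up to a factor $1-O(1/n)$ (Theorem 4.3). In the same dimensions, the worst-case Hausdorff error with $N$ samples lies between $c_nN^{-7/(\lfloor n/3\rfloor-1)}$ and $C_nN^{-2/(n-1)}$ (Theorem 4.4).

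Natarajan et al. (2009) also pass from uncertainty sets to risk measures. The sets induced by conditional value-at-risk (CVaR) are the zonoid regions of Koshevoy and Mosler (1997). Huang and Slomka (2019) study how well such sets approximate a given body. Closest to our setting, Molchanov and Turin (2021) describe the bodies induced by general law-invariant measures and general distributions. With infinite support our question is trivial, since the worst-case measure induces the closed convex hull of the support. With finite support that observation gives only polytopes. We know of no earlier existence theorem for general smooth or planar bodies on finite samples, and of no earlier counterexample.

Our construction repeats sample points in blocks of rapidly increasing size. This device is familiar from isomorphic embeddings into Banach spaces with symmetric bases (Lindenstrauss 1972, Szankowski 1973). The additional work here is to remove the error that it introduces.

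Section 2 collects background. Section 3 constructs representations, Section 4 proves the lower bounds, and Section 5 concludes.

**Notation.** A *convex body* is a compact convex set with nonempty interior. It is *smooth* if each boundary point has a unique supporting hyperplane. We write $h_K(x)=\max_{a\in K}a\cdot x$ for the support function, $|\cdot|$ for the Euclidean norm, and $d_H$ for Hausdorff distance. An *outer normal* at $v\in K$ is a vector $x$ with $v\cdot x=h_K(x)$. The *tangent cone* $T(v)$ is the closed cone generated by $K-v$. It is polar to the cone of outer normals.

## 2. Background from Risk Theory

### 2.1. Law-Invariant Measures on a Sample

**Assumption 2.1.** The data $A=(a_1,\dots,a_N)$ consist of $N$ equally likely points of $\mathbb R^n$. Repetitions are allowed.

A coherent risk measure on this space has the form $\mu(X)=\max_{q\in Q}(-q\cdot X)$ for a unique compact convex set $Q$ of probability vectors. It is law invariant exactly when $Q$ is invariant under permutations of coordinates. Its uncertainty set is
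$$U_\mu(A)=\Big\{\sum_i q_ia_i:q\in Q\Big\}.$$

**Definition 2.1.** A set is *representable* if it equals $U_\mu(A)$ for some finite data $A$ and some law-invariant coherent $\mu$.

Every polytope is representable: take its vertices as data and let $Q$ be the whole simplex. Translating the data translates $U_\mu(A)$, so we may place the origin at the sample mean.

### 2.2. Reduction to Inscribed Permutohulls

Let $A$ have mean zero. For $1\le k\le N-1$ and $w\in\mathbb R_+^{N-1}$, put
$$z_S=\sum_{i\in S}a_i,\qquad Z_k=\operatorname{conv}\{z_S:|S|=k\},\qquad Z(w)=\sum_kw_kZ_k.$$
The set $Z_k/k$ is the uncertainty set of CVaR at level $k/N$. The origin is the average of the points $z_S$ with $|S|=k$, so it lies in the relative interior of every $Z(w)$. The usual formula for CVaR (Rockafellar and Uryasev 2000) reads
$$h_{Z_k}(x)=\min_\tau\Big\{k\tau+\sum_i(a_i\cdot x-\tau)^+\Big\},\tag{1}$$
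and the $k$th largest value of $a_i\cdot x$ is a minimizer.

The next lemma is a finite form of the representation of Kusuoka (2001). Compare Molchanov and Turin (2021, Theorem 5.4).

**Lemma 2.1.** *Let $A$ have mean zero.*

(a) *If $\mu$ is law invariant and coherent, then every point of $U_\mu(A)$ lies in some $Z(w)\subseteq U_\mu(A)$.*

(b) *Let $K$ be compact and convex, and let $\Lambda>0$. Suppose that every extreme point of $K$ lies in some $Z(w)\subseteq K$ with $\sum_k kw_k\le\Lambda$. Then $K=U_\mu(\Lambda A)$ for a law-invariant coherent $\mu$.*

*Proof.* For $q_1\ge\dots\ge q_N$, the permutohull of $q$ is the convex hull of the points $\sum_iq_{\sigma(i)}a_i$ over all permutations $\sigma$. Summation by parts in its support function shows that it equals $Z(w)$ with $w_k=q_k-q_{k+1}$. Part (a) follows because $Q$ is convex and permutation invariant.

For (b), associate with each of the given vectors $w$ the probability vector
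$$q_i=\frac1\Lambda\sum_{k\ge i}w_k+\frac1N\Big(1-\frac1\Lambda\sum_kkw_k\Big).$$
Its permutohull for the data $\Lambda A$ is $Z(w)$. Let $Q$ be the closed convex hull of all permutations of these vectors. □

## 3. Constructing Law-Invariant Representations

We will build data whose CVaR sets, after scaling, resemble spikes pointing in prescribed directions. A mixture of nearby spikes can have its tip at any chosen boundary point of $K$. Each spike has small unwanted edges near its tip, which could protrude from $K$. We therefore provide several versions of each spike and select one whose edges do no harm.

### 3.1. A Sample with Rapidly Growing Multiplicities

Let $K\subset\mathbb R^n$ be a convex body. Fubini's theorem gives
$$\int_K\operatorname{vol}(K\cap(2o-K))\,do=2^{-n}\operatorname{vol}(K)^2$$
(Stein 1956). We can therefore translate $K$ so that $D=K\cap(-K)$ has volume at least $2^{-n}\operatorname{vol}(K)$. Let $\|\cdot\|$ be the norm with unit ball $D$, and let $\mathbb S=\{x:h_D(x)=1\}$. Then $h_K\ge1$ on $\mathbb S$.

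Take a maximal subset of $K+D$ with mutual distances greater than $1/8$ in this norm. The balls of radius $1/16$ around its points are disjoint and lie in $(33/16)K$, so it has at most $66^n$ points. Discard those of norm less than $1/2$ and call the others $u_1,\dots,u_L$.

For $p\in(K+\frac12D)\setminus\operatorname{int}K$, define
$$J(p)=\{j:\|u_j-p\|\le\tfrac12\},\qquad \Omega(p)=\{x\in\mathbb S:p\cdot x\ge h_K(x)\}.$$
If $p\in\partial K$, then $\Omega(p)$ is its set of normalized outer normals. We have
$$p+\tfrac14D\subseteq\operatorname{conv}\{u_j:j\in J(p)\}.\tag{2}$$
Indeed, given $x\in\mathbb S$, choose $d\in D$ with $d\cdot x=1$, and a net point $u$ within $1/8$ of $p+\frac38d$. Then $\|u-p\|\le1/2$ and $u\cdot x\ge p\cdot x+1/4$. Since $\|p\|\ge1$, the point $u$ was not discarded. The definitions also give
$$u_j\cdot x\ge\tfrac12\qquad(j\in J(p),\ x\in\Omega(p)).\tag{3}$$

**Definition 3.1.** A *design* is a finite list $b_1,b_2,\dots$ of the following form. It begins with an optional list of *initial points*. For $j=1,\dots,L$ in turn, it then lists some points $su_j$ with $s>0$, in strictly decreasing order of $s$. These are the *marks on ray $j$*. For each mark $su_j$, all marks on later rays must have norm at most $s/4$.

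Given a design and an integer $R\ge2$, form data $A_R$ with $R^i$ copies of $b_i$. Add $N_0\geq1$ copies of the balancing point
$$b_\infty=-N_0^{-1}\sum_iR^ib_i,$$
where $N_0$ is so large that $\|b_\infty\|\le s/4$ for every mark $su_j$. The data have mean zero. Let $\Lambda$ be the maximum of $1$ and the numbers $1/s$.

**Definition 3.2.** A point $p\in(K+\frac12D)\setminus\operatorname{int}K$ is *free* if each ray $j\in J(p)$ has a mark $b_i$ with the following property. For every $l<i$, the function $(b_l-b_i)\cdot x$ is either positive throughout $\Omega(p)$ or negative throughout $\Omega(p)$.

**Lemma 3.1.** *Let $p_0$ be free, and let $W_0\subseteq\mathbb S$ be an open neighborhood of $\Omega(p_0)$. There are $\beta>0$ and an open set $W\subseteq W_0$ such that the following holds for all sufficiently large $R$. Every $p$ with $\|p-p_0\|\le\beta$ lies in a set $Z(w)$ for the data $A_R$, with $\sum_k kw_k\le\Lambda$ and*
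$$h_{Z(w)}(x)=p\cdot x\quad(x\in W),\qquad h_{Z(w)}(x)\le h_K(x)-\beta\quad(x\in\mathbb S\setminus W).\tag{4}$$

*Proof.* For each $j\in J(p_0)$, choose a mark $b_i=su_j$ as in Definition 3.2 and put $P_j=Z_{R^i}/(sR^i)$.

For $x\in\mathbb S$, let $\tau=s\max\{u_j\cdot x,1/4\}$. Neither $b_i$, nor a later point, nor $b_\infty$ has inner product with $x$ greater than $\tau$. Hence (1) gives
$$h_{P_j}(x)\le\max\{u_j\cdot x,\tfrac14\}+\frac1s\sum_{l<i}R^{l-i}(b_l\cdot x-\tau)^+.\tag{5}$$
If $u_j\cdot x\ge1/4$, then equality holds. In that case $\tau=b_i\cdot x$ occurs at least $R^i$ times, and at most $\sum_{l<i}R^l<R^i$ values exceed it.

By (3) and freeness, we can choose an open set $W$ with $\Omega(p_0)\subseteq W\subseteq W_0$ on which $u_j\cdot x>1/4$ and all the signs in Definition 3.2 persist. This choice does not depend on $R$. On $W$, we have $h_{P_j}(x)=p_j\cdot x$, where
$$p_j=u_j+\frac1s\sum_l R^{l-i}(b_l-b_i)$$
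and the sum runs over those $l<i$ whose sign is positive. The vector $sR^ip_j$ is a sum of $R^i$ data points, so $p_j\in P_j$. There is an $\eta=O(1/R)$ that bounds both $\|p_j-u_j\|$ and the last term of (5), uniformly in $j$ and $x$.

By compactness, choose $\beta\in(0,1/12]$ such that
$$\max\{p_0\cdot x,\tfrac34\}\le h_K(x)-3\beta\qquad(x\in\mathbb S\setminus W).$$
Now take $R$ so large that $2\eta\le\beta$. By (2) and a comparison of support functions, the convex hull of the $p_j$ contains $p_0+(\frac14-\eta)D$. We can thus write $p=\sum_j\lambda_jp_j$ as a convex combination. Set $Z(w)=\sum_j\lambda_jP_j$. This set contains $p$, satisfies the bound on $w$, and has the required support function on $W$.

For $x\in\mathbb S\setminus W$, put $t=(\frac34-p_0\cdot x)^+$. Since $\|u_j-p_0\|\le1/2$, we have $\max\{u_j\cdot x,1/4\}\le u_j\cdot x+t$. Therefore
$$h_{Z(w)}(x)\le p\cdot x+t+2\eta\le\max\{p_0\cdot x,\tfrac34\}+2\beta\le h_K(x)-\beta.\qquad\square$$

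### 3.2. Smooth Uncertainty Sets

**Theorem 3.1.** *Let $K\subset\mathbb R^n$ be a smooth convex body. There are data $A$ with at most $66^n n+1$ distinct points, and an $\varepsilon>0$, such that every convex body $K'$ with $d_H(K,K')<\varepsilon$ equals $U_\mu(A)$ for some law-invariant coherent $\mu$.*

*Proof.* Use no initial points, and choose $n$ marks on each ray successively. At ray $j$, exclude all tuples
$$(s_1,\dots,s_n)=(b^{(1)}\cdot x,\dots,b^{(n)}\cdot x),$$
where $u_j\cdot x=1$ and $b^{(1)},\dots,b^{(n)}$ are marks on earlier rays. These tuples form a finite union of affine subspaces of dimension at most $n-1$. We can choose $s_1>\dots>s_n>0$ outside this union, as small as Definition 3.1 requires.

Every $p_0\in\partial K$ is then free. Indeed, $\Omega(p_0)$ is a single point $x$, and $u_j\cdot x>0$ for $j\in J(p_0)$. By construction, some mark on ray $j$ has an inner product with $x$ different from that of every mark on earlier rays. It also differs from those of the other marks on its own ray.

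Apply Lemma 3.1 with $W_0=\mathbb S$. Finitely many of the resulting open balls cover $\partial K$. Fix an $R$ that works for all of them.

If $K'$ is close enough to $K$, these balls also cover $\partial K'$, and $h_{K'}\ge h_K-\beta$ on $\mathbb S$ for each of the finitely many values of $\beta$. By (4), every $p\in\partial K'$ lies in some $Z(w)\subseteq K'$. Lemma 2.1(b) applies with $A=\Lambda A_R$. □

**Remark 3.1.** Smooth bodies are dense, so the representable bodies contain an open dense family. For fixed data, the distortion risk measures give only a finite-dimensional family of polytopes. Taking maxima of such measures can thus produce an entire neighborhood of convex bodies from one sample.

### 3.3. Planar Uncertainty Sets

A planar body can have a dense set of corners, that is, boundary points with more than one supporting line. We treat the largest corners separately and add enough marks to accommodate the rest.

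**Theorem 3.2.** *Every convex body in $\mathbb R^2$ is representable.*

*Proof. Choice of the design.* Fix a triangle $G\subset\operatorname{int}K$ with the origin in its interior. Choose positive numbers $\sigma_1,\dots,\sigma_L$ so that all points $su_j$ with $s\in[\sigma_j,2\sigma_j]$ lie in $G$ and satisfy the separation condition of Definition 3.1.

List the corners in nonincreasing order of the diameters $\delta_1,\delta_2,\dots$ of their sets $\Omega$. If there are finitely many corners, extend the sequence by zeros. The sets $\Omega$ are nonoverlapping arcs of $\mathbb S$. Hence $\sum_r\delta_r<\infty$, and so $r\delta_r\to0$.

For an integer $r$, take as initial points the vertices of $G$ and the first $r$ corners, or all corners if there are fewer. On ray $j$, use $n_j=3^j(r+3)$ equally spaced values of $s$ across $[\sigma_j,2\sigma_j]$. Fewer than $n_j$ points precede that ray.

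For $b\in K$, the function $x\mapsto(b\cdot x)/(u_j\cdot x)$ is Lipschitz on $\{x\in\mathbb S:u_j\cdot x\ge1/2\}$. Its Lipschitz constant is bounded by a number $C$ independent of $b$, $j$ and $r$. For $j\in J(p)$, an earlier point $b$ can therefore violate the sign condition for the mark $su_j$ only if $s$ lies in an interval of length at most $C\operatorname{diam}\Omega(p)$. When this length is less than $\sigma_j/n_j$, each point preceding the ray excludes at most one mark. Earlier marks on the same ray exclude none, by (3).

It follows that there is a $c>0$, independent of $r$, such that
$$\operatorname{diam}\Omega(p)\le\frac{c}{r+3}\quad\Longrightarrow\quad p\text{ is free}.\tag{6}$$
Fix $r$ with $\delta_{r+1}\le c/(r+3)$. All boundary points other than the selected corners are now free.

Take $N_0$ large enough that also $b_\infty\in G$. Then $P=Z_1$ is the convex hull of the initial points. It lies in $K$ and contains the selected corners.

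*Extreme points near a selected corner.* Suppose that extreme points accumulate at a selected corner $v_0$ from one side. Let $e$ be the tangent direction on that side, with $\|e\|=1$. Let $x_0$ be the unique element of $\Omega(v_0)$ with $e\cdot x_0=0$.

The face of $K$ with normal $x_0$ is $\{v_0\}$. It cannot extend in direction $-e$ because $v_0$ is a corner, or in direction $e$ because extreme points accumulate there. Thus $v_0$ is also the unique maximizer of $x_0$ over the polygon $P$. Consequently, $h_P(x)=v_0\cdot x$ on a neighborhood $W_0$ of $x_0$.

Put $p_0=v_0+te$ with $0<t\le1/2$. This point lies on a supporting line, and
$$\Omega(p_0)=\{x\in\mathbb S:t\,e\cdot x\ge h_K(x)-v_0\cdot x\}.$$
As $t\to0$, every limit point $x$ of these sets is an outer normal at $v_0$ with $e\cdot x\ge0$, and hence equals $x_0$. For small $t$, therefore, $p_0$ is free by (6) and $\Omega(p_0)\subseteq W_0$. Fix such a $t$ and apply Lemma 3.1.

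For $v\in\partial K$ approaching $v_0$ from the chosen side, set
$$\lambda=\|v-v_0\|/t,\qquad p=v_0+(v-v_0)/\lambda.$$
Then $\lambda\to0$ and $p\to p_0$. For $v$ sufficiently close to $v_0$, take the set $Z(w)$ that the lemma supplies for $p$. The set
$$(1-\lambda)P+\lambda Z(w)$$
contains $v$. Its support function equals $v\cdot x$ on $W$ and is at most $h_K$ elsewhere on $\mathbb S$, so it lies in $K$. It has the form $Z(\tilde w)$ with $\sum_k k\tilde w_k\le\Lambda$.

*The remaining extreme points.* We have covered all extreme points in some open neighborhoods of the selected corners. The rest of $\partial K$ is compact and consists of free points. Finitely many further applications of Lemma 3.1 cover it. Choose one $R$ for all the applications and use Lemma 2.1(b). □

## 4. Limits of Law-Invariant Representation

The lower bounds have a common source. To reach an extreme point $v$, a law-invariant measure must divide the sample into two parts so that every exchange between the parts points into $T(v)$. We show that two such divisions constrain each other.

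### 4.1. Exchanges Between Samples

A *data difference* is a vector $a_j-a_i$. Let $S$ be a nonempty proper subset of $\{1,\dots,N\}$. An *$S$-matching* is a family of disjoint pairs $(i,j)$ with $i\in S$ and $j\notin S$. For $\psi\ge0$, define
$$c_S(\psi)=\max_{S\text{-matchings}}\ \sum_{(i,j)}\psi(a_j-a_i),\qquad \ell(S)=c_S(|\cdot|).$$
Any two data points are joined by a path of at most two pairs crossing between $S$ and its complement. Hence
$$\tfrac12\operatorname{diam}A\le\ell(S)\le\tfrac N2\operatorname{diam}A.\tag{7}$$

**Definition 4.1.** A *test function* at $v\in K$ is a function $\psi(d)=\sum_{x\in X}(x\cdot d)^+$, where $X$ is a finite family of outer normals at $v$ with $\sum_{x\in X}|x|\le1$.

Test functions are 1-Lipschitz and vanish on $T(v)$.

**Lemma 4.1.** *Let $A$ have mean zero and let $\mu$ be law invariant and coherent. Let $K$ be compact and convex with $d_H(K,U_\mu(A))\le\varepsilon$, and let $\psi$ be a test function at a point $v\in K$ with $|v|>\varepsilon$. Then some $S$ satisfies*
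$$\ell(S)>0,\qquad c_S(\psi)\le\frac{2\varepsilon}{|v|-\varepsilon}\,\ell(S).$$

*Proof.* By Lemma 2.1(a), there is a point $z\in Z(w)\subseteq U_\mu(A)$ with $|z-v|\le\varepsilon$. Write $z=\sum_Sw_Sz_S$, where $w_S\ge0$ and $\sum_{|S|=k}w_S=w_k$.

Given $x$ and an $S$-matching, exchange those pairs with $x\cdot(a_j-a_i)>0$. The resulting index set has the same size as $S$. It follows that
$$c_S(\psi)\le\sum_{x\in X}\big(h_{Z_{|S|}}(x)-z_S\cdot x\big),$$
and so
$$\sum_Sw_Sc_S(\psi)\le\sum_{x\in X}\big(h_{Z(w)}(x)-z\cdot x\big)\le2\varepsilon.$$

Every vertex of $Z_{|S|}$ is within $\ell(S)$ of $z_S$, and $0\in Z_{|S|}$. Thus $|z_S|\le\ell(S)$, which gives $\sum_Sw_S\ell(S)\ge|z|\ge|v|-\varepsilon$. Comparing the two sums proves the claim. □

**Lemma 4.2.** *Let $\psi,\psi'$ be nonnegative and 1-Lipschitz, and let $0<\kappa\le1$. Suppose that every data difference $d$ satisfies*
$$\psi(d)+\psi'(d)\ge\kappa|d|,\qquad\psi(d)+\psi'(-d)\ge\kappa|d|.\tag{8}$$
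*Then, for all nonempty proper index sets $S,S'$,*
$$\min\{\ell(S),\ell(S')\}\le6\kappa^{-2}\big(c_S(\psi)+c_{S'}(\psi')\big).$$

*Proof.* Put $\gamma=c_S(\psi)+c_{S'}(\psi')$ and
$$I=S\cap S',\quad O=(S\cup S')^c,\quad E=S\setminus S',\quad E'=S'\setminus S.$$
Negating the data and complementing both sets preserves all costs and hypotheses, so we may assume $|I|\le|O|$. Interchanging $(S,\psi)$ and $(S',\psi')$ then lets us assume $|E|\le|E'|$. Fix an injection $\pi$ on $S$ with $\pi(I)\subseteq O$ and $\pi(E)\subseteq E'$.

Any $S$-matching splits into four matchings. We bound the total length of each.

*From $I$ to $O$.* Such a matching is also an $S'$-matching. By the first inequality in (8), its length is at most $\gamma/\kappa$.

*From $E$ to $E'$.* Its reversal is an $S'$-matching. By the second inequality, its length is at most $\gamma/\kappa$.

*From $I$ to $E'$.* The pairs $(j,\pi(i))$ form an $S'$-matching, and
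$$\psi'(a_i-a_j)\le\psi'(a_{\pi(i)}-a_j)+|a_{\pi(i)}-a_i|.$$
The last terms sum to at most $\gamma/\kappa$ by the first case. The second inequality in (8) bounds the length by $(\gamma+\gamma/\kappa)/\kappa$.

*From $E$ to $O$.* The pairs $(\pi(i),j)$ form an $S'$-matching, and
$$\psi'(a_j-a_i)\le\psi'(a_j-a_{\pi(i)})+|a_{\pi(i)}-a_i|.$$
The second case and the first inequality in (8) give the same bound.

Adding the four bounds yields $\ell(S)\le6\gamma/\kappa^2$. □

### 4.2. An Uncertainty Set with No Representation

**Proposition 4.1.** *Let $\mu$ be law invariant and coherent, and let $v,v'$ be distinct extreme points of $U_\mu(A)$. Then some nonzero data difference lies in $T(v)\cap T(v')$ or in $T(v)\cap(-T(v'))$.*

*Proof.* Center the data. The set $U_\mu(A)$ contains some $Z(w)\ne\{0\}$, which has the origin in its relative interior. Hence $v,v'\ne0$.

Choose a test function $\psi$ at $v$ that is positive on each of the finitely many data differences outside $T(v)$. Choose $\psi'$ at $v'$ in the same way. If the conclusion fails, then (8) holds for some $\kappa\in(0,1]$. Lemma 4.1 with $\varepsilon=0$ supplies sets $S,S'$ with $\ell(S),\ell(S')>0$ and $c_S(\psi)=c_{S'}(\psi')=0$. This contradicts Lemma 4.2. □

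**Theorem 4.1.** *For $n\ge3$, the body*
$$K=\{(y,t)\in\mathbb R^{n-1}\times\mathbb R:|y|+|t|\le1\}$$
*is not representable.*

*Proof.* Take $v=(0,1)$ and $v'=(e,0)$, where $|e|=1$. Then
$$T(v)=\{(y,t):|y|\le-t\},\qquad T(v')=\{(y,t):e\cdot y+|t|\le0\}.$$
A vector in $T(v)\cap(\pm T(v'))$ satisfies $|t|\le\mp e\cdot y\le|y|\le-t$. It is therefore a multiple of $(\pm e,1)$.

By Proposition 4.1, for every unit vector $e$, one of $(e,1)$ and $(-e,1)$ would be parallel to a nonzero data difference. There are infinitely many $e$ and only finitely many data differences. □

**Remark 4.1.** The support function of this body is $\max\{|y|,|t|\}$, so its robust constraints are second-order cone representable. Without law invariance, the $n+1$ vertices of any enclosing simplex would suffice as data.

### 4.3. The Number of Distinct Samples

We first show that the exponential dependence in Theorem 3.1 is necessary. Gerencsér and Harangi (2019) proved that, for $n\ge2$, there are $2^{n-1}+1$ points in $\mathbb R^n$ of which any three form an acute triangle.

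**Theorem 4.2.** *For each $n\ge2$, there is a smooth convex body in $\mathbb R^n$ for which every representation has at least $2^{(n-1)/2}$ distinct sample points.*

*Proof.* Let $K_0$ be the convex hull of such an acute set. For distinct points $v,v'$ of the set, the functional $v'-v$ is positive on $T(v)\setminus\{0\}$ and negative on $T(v')\setminus\{0\}$. These cones therefore meet only at zero.

Since the cones are polyhedral, we can choose test functions $\psi_v$ with zero sets exactly $T(v)$. By compactness, there is a $\kappa>0$ such that
$$\psi_v(d)+\psi_{v'}(d)\ge\kappa|d|\qquad(d\in\mathbb R^n,\ v\ne v').$$

Suppose that $d_H(K_0,U_\mu(A))\le\varepsilon$, with $\varepsilon$ sufficiently small in terms of $K_0$. All vertices but at most one are at distance at least $\frac12\min_{v\ne v'}|v-v'|$ from the sample mean. For each such $v$, Lemma 4.1 gives an $S$ with $c_S(\psi_v)<\kappa\ell(S)/2$. A longest $S$-matching then contains a difference $d$ with $\psi_v(d)<\kappa|d|/2$.

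No difference can do this for two vertices. If there are $M$ distinct sample points, then $M(M-1)\ge2^{n-1}$. The closed $\varepsilon$-neighborhood of $K_0$ is the required smooth body. □

For the rest of this section, let $n\ge6$ and $m=\lfloor n/3\rfloor$. The positive constants $c,C$ depend only on $n$ and may change from line to line.

Fix affinely independent points $g_0,\dots,g_m\in\mathbb R^m$ of norm at most $1/2$, and a small $\delta>0$ depending only on $n$. Let $Y$ be a finite set of unit vectors in $\mathbb R^m$ with mutual distances at least $\zeta\in(0,1]$. Define
$$v(i,y)=(g_i,\ \delta y,\ \delta iy,\ 0)\in\mathbb R^n,\qquad K_Y=\operatorname{conv}\{v(i,y):0\le i\le m,\ y\in Y\}.$$
For small $\delta$, this polytope lies in the unit ball. Points with the same $i$ form a *group*. A *chord* is a difference of points from different groups.

**Lemma 4.3.** *For $v,v'$ in different groups, there are vectors $x,\tilde x$ of norm at most $C$ with the following properties, where $u$ ranges over the points $v(i,y)$.*

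(a) *$x\cdot(v-u)\ge c\zeta^2$ for $u\ne v$, and $x\cdot(u-v')\ge c\zeta^2$ for $u\ne v'$.*

(b) *$\tilde x\cdot v=\tilde x\cdot v'\ge\tilde x\cdot u+c\zeta^2$ for $u\notin\{v,v'\}$.*

*Proof.* Let $v=v(i,y)$ and $v'=v(j,y')$. At $v(l,y'')$, the functional $(\xi_0,\xi_1,\xi_2,0)$ takes the value
$$\xi_0\cdot g_l+\delta(\xi_1+l\xi_2)\cdot y''.$$
The first terms can be prescribed freely, up to a common additive constant.

For (a), prescribe $1$ at $i$, $-1$ at $j$ and $0$ elsewhere. Solve $\xi_1+i\xi_2=y$ and $\xi_1+j\xi_2=-y'$.

For (b), prescribe $1$ at both $i$ and $j$ and $0$ elsewhere. Solve $\xi_1+i\xi_2=y$ and $\xi_1+j\xi_2=y'$.

The solutions are bounded independently of $\delta$ and $Y$. For small $\delta$, the second term is thus at most $1/4$ in absolute value, which settles comparisons between groups. Within a group, use $1-y\cdot y''\ge\zeta^2/2$ for $y''\ne y$. □

**Theorem 4.3.** *For $n\ge6$, the polytope $K_Y$ has $V=(m+1)|Y|$ vertices, and every representation of it has at least $V\sqrt{m/(m+1)}$ distinct sample points.*

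*Proof.* By Lemma 4.3(a), every $v(i,y)$ is a vertex, and $T(v)\cap T(v')=\{0\}$ for vertices in different groups. By (b), the cone $T(v)\cap(-T(v'))$ consists of multiples of $v'-v$. Proposition 4.1 shows that every chord is parallel to a nonzero data difference.

The line spanned by a chord determines its two groups through the first coordinate block. It then determines $y$ and $y'$ through the other blocks. With $M$ distinct sample points, we must therefore have
$$\binom M2\ge\binom{m+1}2|Y|^2.\qquad\square$$

### 4.4. Approximation with a Given Number of Samples

Let
$$e_n(N)=\sup_K\ \inf_{A,\mu}\ d_H(K,U_\mu(A)).$$
Here $K$ ranges over nonempty compact convex subsets of the Euclidean unit ball of $\mathbb R^n$. The data have $N$ points counted with repetitions, and $\mu$ is any law-invariant coherent risk measure.

**Theorem 4.4.** *For $n\ge6$ and all $N\ge1$,*
$$c\,N^{-7/(\lfloor n/3\rfloor-1)}\le e_n(N)\le C\,N^{-2/(n-1)},$$
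*where $c,C>0$ depend only on $n$.*

*Proof.* The upper bound is classical. Every compact convex subset of the unit ball is within $CN^{-2/(n-1)}$ of a polytope with at most $N$ vertices (Bronshtein and Ivanov 1975).

For the lower bound, a packing of the unit sphere gives a set $Y$ with $|Y|=(m+1)N$ and $\zeta=cN^{-1/(m-1)}$. Let $\varepsilon=d_H(K_Y,U_\mu(A))$. We may assume that $\varepsilon$ is less than a small constant. Different groups are a constant distance apart, so we can retain $m$ groups that are all at distance at least $c$ from the sample mean.

*Choice of vertices.* Fix an ordered pair of groups. Its $|Y|^2$ chords have the same nonzero first block, have bounded length, and are at least $c\zeta$ apart. Their lines therefore make angles at least $c\zeta$ with one another. For a smaller constant $c'$, each line spanned by a data difference is within angle $c'\zeta$ of at most one of them. There are fewer than $N^2/2$ such data lines.

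Choose one vertex uniformly and independently from each retained group. The probability that some chord between chosen vertices is within angle $c'\zeta$ of a data line is at most
$$\binom m2\frac{N^2}{2|Y|^2}<1.$$
We can thus fix a choice for which
$$\operatorname{dist}(d,\mathbb R(v-v'))\ge c\zeta|d|\tag{9}$$
for all data differences $d$ and all distinct chosen vertices $v,v'$.

*Choice of test functions.* For each chosen pair, take $x,\tilde x$ from Lemma 4.3. Let $(e_t)$ and $(f_t)$ be orthonormal bases of $\mathbb R^n$ and $(v-v')^\perp$, respectively. Let $\rho$ be a sufficiently small constant times $\zeta^2$.

The vectors $x\pm\rho e_t$ are then outer normals at $v$, and their negatives are outer normals at $v'$. The vectors $\tilde x\pm\rho f_t$ are outer normals at both. Form $\psi_v$ from all the normals so assigned to $v$, divided by a common constant to meet Definition 4.1.

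Using $r^++(-r)^+=|r|$ and $|r+s|+|r-s|\ge2|s|$, we obtain
$$\psi_v(d)+\psi_{v'}(d)\ge c\rho|d|,\qquad
\psi_v(d)+\psi_{v'}(-d)\ge c\rho\operatorname{dist}(d,\mathbb R(v-v')).$$
By (9), condition (8) holds for every chosen pair with $\kappa=c\zeta^3$.

*Comparison of two index sets.* Lemma 4.1 gives $m$ sets $S_v$ with $\ell(S_v)>0$ and $c_{S_v}(\psi_v)\le C\varepsilon\ell(S_v)$. By (7), the largest of the numbers $\ell(S_v)$ is at most $N$ times the smallest. Two of them are therefore within a factor $N^{1/(m-1)}$ of each other. For this pair, Lemma 4.2 gives
$$1\le C\kappa^{-2}\varepsilon N^{1/(m-1)}.$$
Substituting $\kappa=cN^{-3/(m-1)}$ completes the proof. □

**Remark 4.2.** Since smooth bodies are dense, Theorem 3.1 gives arbitrarily accurate approximations with a number of *distinct* points depending only on $n$. For $n\ge6$, Theorem 4.4 shows that their multiplicities must grow. In the worst case, accuracy $\varepsilon$ requires $(1/\varepsilon)^{\Theta(n)}$ equally likely samples as $\varepsilon\to0$.

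## 5. Conclusions

We have shown that the converse of the Bertsimas–Brown correspondence survives law invariance for all planar bodies, and for an open dense family of bodies in each dimension, provided that the finite sample can be chosen. From dimension three onward it fails for a simple conic set, whatever the sample. Our positive results concern existence and do not assert that the resulting risk measures can be evaluated efficiently.

Several questions remain open.

1. *A characterization.* Proposition 4.1 gives a necessary condition for representability. We do not know a condition that is both necessary and sufficient for $n\ge3$.

2. *The approximation exponent.* The exponents in Theorem 4.4 differ by a bounded factor. Can law-invariant measures improve on the exponent $2/(n-1)$ of vertex approximation?

3. *Sample size in the plane.* The sample in Theorem 3.2 depends on the corners of the body. Does a bounded number of points always suffice?
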